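# An Elementary Proof of the Variance Formula for the Inverse Probability of Treatment Weighted Kaplan–Meier Estimator

Claude

*Autonomous unpublished manuscript*

## Introduction

Xie and Liu [1] adjusted the Kaplan–Meier (KM) estimator for confounding by inverse probability of treatment weighting (IPTW). In practice the weights usually come from a fitted logistic regression. Zhang, Shao and Ye [2] (henceforth ZSY) gave the influence function of the IPTW KM estimator in this situation, and with it a variance formula that accounts for the fitting.

The subject of this letter is the proof of that result. ZSY's derivation is brief because its remainders are stated without bounds. The delicate step replaces an empirical failure distribution by its limit inside an integral with a random integrand. Uniform convergence alone does not justify this, since the two distributions are not close in total variation. The standard remedy is to prove weak convergence of the weighted processes and apply the functional delta method [3]. Among related results, Deng and Wang [4] treat the weighted Nelson–Aalen estimator by martingale and empirical process methods, assuming bounded weights and a Donsker model. Xiong et al. [5] quote an expansion for fixed weights and differentiate the estimator in the logistic coefficients. Xu et al. [6] work in discrete time.

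We give a complete proof that consists of one algebraic identity and one second-moment calculation. The two terms of the KM influence function are the two marginals of a single bounded kernel $K$. If $\mu$ is the weighted population distribution and $\mu+D$ is its estimate, then minus the logarithm of the estimator equals $K(\mu+D,\mu-D)$, up to two sums of squares. Multiplying out gives the influence function, and the Cauchy–Schwarz inequality absorbs the estimated weights in the remainder. The proof needs no martingales, no weak or uniform convergence of processes, and no derivative of the estimator. Apart from elementary probability, it quotes only the expansion of the logistic maximum likelihood estimate, which ZSY also use. Unbounded weights and covariates are allowed.

The ingredients are classical for unweighted data. Comparing the logarithm of the KM estimator with a sum of hazard increments goes back to Breslow and Crowley [7]. Expanding the reciprocal of the risk set to obtain a double sum appears in Major and Rejtő [8] and Stute [9], and the orthogonality argument for such sums is Hoeffding's [10]. What we add is an arrangement of these ideas in which data-dependent weights need no separate theory.

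## Variance Formula for the IPTW KM Estimator

The data are $n$ independent copies $O_i$ of $O=(T,\delta,X,Z)$, which lists the follow-up time, failure indicator, binary treatment and covariates. Treatment follows the model $\Pr(X=1\mid Z)=g(\gamma_0^TZ)$, where $g(x)=e^x/(1+e^x)$. Fix an arm $k$ and a time $t$, and let $S^{(k)}(t)$ be the potential survival probability under treatment $k$. Table 1 collects the notation, which follows ZSY where possible.

*Table 1. Notation*

| Notation | Definition |
|---|---|
| $\hat\gamma$ | Maximum likelihood estimate of $\gamma_0$ (zero if there is no unique maximizer) |
| $w(\gamma,O)$ | Inverse probability of the treatment received, $1+\exp\{(1-2X)\gamma^TZ\}$ |
| $W_i$, $\hat W_i$ | $1\{X_i=k\}w(\gamma_0,O_i)$, $\;1\{X_i=k\}w(\hat\gamma,O_i)$ |
| $N_{ik}(v)$, $Q_{ik}(v)$ | $1\{T_i\le v,\delta_i=1,X_i=k\}$, $\;1\{T_i\ge v,X_i=k\}$ |
| $F_k(v)$, $Q_k(v)$ | $E[W_1N_{1k}(v)]$, $\;E[W_1Q_{1k}(v)]$ |
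| $\hat F_k(v)$, $\hat Q_k(v)$ | $n^{-1}\sum_i\hat W_iN_{ik}(v)$, $\;n^{-1}\sum_i\hat W_iQ_{ik}(v)$ |
| $\hat S^{(k)}(t)$ | $\prod_{v\le t}[1-\Delta\hat F_k(v)/\hat Q_k(v)]$, over the failure times in arm $k$ |
| $U$ | $Z[X-g(\gamma_0^TZ)]$ |
| $V_1$ | $E[g'(\gamma_0^TZ)ZZ^T]=E[UU^T]$ |
| $\zeta(O)$ | $V_1^{-1}U$ |

Note that $E[W\mid Z]=1$. We work under two conditions.

**(C1)** $F_k$ has no atoms, $Q_k(t)>0$, and $-\log S^{(k)}(t)=\int_0^t dF_k/Q_k$.

**(C2)** $E[W^2]<\infty$, $E|Z|^2<\infty$, and $V_1$ is nonsingular.

Condition (C1) is the continuity and identification used by ZSY. It holds, for example, if failure times are continuous, treatment is unconfounded given $Z$, censoring is independent of the failure time and $Z$ given $X$, and $\Pr(T\ge t,X=k)>0$. Condition (C2) supplies the moment assumptions that ZSY leave implicit. Under (C2), the standard theory of convex M-estimation [11] gives

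$$\hat\gamma-\gamma_0=\frac1n\sum_{i=1}^n\zeta(O_i)+o_p(n^{-1/2}).\tag{1}$$

Define

$$\varphi_k(O_i)=S^{(k)}(t)\int_0^t\frac{Q_{ik}(v)\,dF_k(v)-Q_k(v)\,dN_{ik}(v)}{Q_k(v)^2}.$$

This function is bounded and vanishes outside arm $k$.

**Theorem (ZSY).** *Under (C1) and (C2),*

$$\hat S^{(k)}(t)-S^{(k)}(t)=\frac1n\sum_{i=1}^n\psi_k(O_i)+o_p(n^{-1/2}),$$

*where*

$$\psi_k(O)=w(\gamma_0,O)\varphi_k(O)+\zeta^T(O)\,E\left[\frac{\partial w(\gamma_0,O)}{\partial\gamma_0}\varphi_k(O)\right].$$

*In particular, $\sqrt n\,[\hat S^{(k)}(t)-S^{(k)}(t)]$ is asymptotically normal with mean zero and variance $\mathrm{Var}[\psi_k(O)]$.*

*Proof.* Put $h=\hat\gamma-\gamma_0$ and $s_i=(1-2X_i)h^TZ_i$. The formula for $w$ gives $\partial w/\partial\gamma=-wU$ at $\gamma_0$, and

$$\hat W_i=W_i(1+r_i),\qquad r_i=|X_i-g(\gamma_0^TZ_i)|\,(e^{s_i}-1).$$

Since $E|Z|^2<\infty$, we have $\max_i|Z_i|=o_p(n^{1/2})$, so $\max_i|s_i|=o_p(1)$ by (1). When $|s_i|\le1$,

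$$|r_i|\le2|s_i|\le 2|h||Z_i|,\qquad |r_i+h^TU_i|\le|h|^2|Z_i|^2.\tag{2}$$

As $E[W|Z|^2]=E|Z|^2<\infty$, the first bound yields

$$\max_i|r_i|=o_p(1),\qquad \frac1n\sum_iW_ir_i^2=O_p(n^{-1}).\tag{3}$$

Lemma 2 in the Appendix shows that $E[W\varphi_k]=0$ and that, for any weights satisfying (3),

$$\hat S^{(k)}(t)-S^{(k)}(t)=\frac1n\sum_i\hat W_i\varphi_k(O_i)+O_p(n^{-1}).\tag{4}$$

By the second bound in (2), the right side equals

$$\frac1n\sum_iW_i\varphi_k(O_i)-h^T\,\frac1n\sum_iW_i\varphi_k(O_i)U_i+O_p(n^{-1}).$$

The second average converges to $c_k=E[W\varphi_kU]=-E[(\partial w/\partial\gamma_0)\varphi_k]$. Substituting (1) gives the expansion, and the central limit theorem gives the last assertion. ∎

Thus $\psi_k=W\varphi_k-c_k^TV_1^{-1}U$ is the residual from regressing $W\varphi_k$ on the score $U$, and

$$\mathrm{Var}[\psi_k(O)]=\mathrm{Var}[W\varphi_k(O)]-c_k^TV_1^{-1}c_k.$$

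By (4) with $r_i=0$, the first term is the asymptotic variance under the true weights. Fitting the propensity score therefore cannot increase the asymptotic variance, an instance of the phenomenon described by Pierce [12].

For variance estimation, obtain $\hat\varphi_k$ from $\varphi_k$ by substituting $\hat S^{(k)}$, $\hat F_k$ and $\hat Q_k$. Let $\hat U_i=Z_i[X_i-g(\hat\gamma^TZ_i)]$ and

$$\hat V_1=\frac1n\sum_ig'(\hat\gamma^TZ_i)Z_iZ_i^T,\qquad \hat c_k=\frac1n\sum_i\hat W_i\hat\varphi_k(O_i)\hat U_i,$$

$$\hat\psi_k(O_i)=\hat W_i\hat\varphi_k(O_i)-\hat c_k^T\hat V_1^{-1}\hat U_i.$$

This is ZSY's plug-in formula with $\hat\zeta(O_i)$ read as $\hat V_1^{-1}\hat U_i$. (Their printed expression averages over $i$ and would be zero.) ZSY also state the two consequences below without separate proofs. We prove them at the end of the Appendix; the theorem does not depend on them.

**Corollary.** *Assume (C1) and (C2).*

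*(a) The sample variance of the $\hat\psi_k(O_i)$ converges in probability to $\mathrm{Var}[\psi_k(O)]$.*

*(b) If also $E[W^4]<\infty$ and $E|Z|^8<\infty$, then $\mathrm{Var}[\hat S^{(k)}(t)]=\mathrm{Var}[\psi_k(O)]/n+o(n^{-1})$.*

The extra moments in (b) serve only to pass from the variance of the limiting distribution to the variance of the estimator itself. All the conditions hold in ZSY's simulation design, which has Gaussian covariates and independent censoring.

When the conditions hold in both arms, the theorem and corollary carry over by subtraction to $\hat S^{(1)}(t)-\hat S^{(0)}(t)$, with $\psi_1-\psi_0$ and $\hat\psi_1-\hat\psi_0$ in place of $\psi_k$ and $\hat\psi_k$.

## Appendix

We drop the index $k$ and write $S$ and $\hat S$ for the values at $t$. In both lemmas, $\hat W_i=W_i(1+r_i)$, where the $r_i>-1$ satisfy (3) and may depend on the data in any way. With $\epsilon_x$ the unit mass at $x$, define

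$$\mu(A)=E[W1\{O\in A\}],\qquad \hat\mu=\frac1n\sum_i\hat W_i\epsilon_{O_i},\qquad D=\hat\mu-\mu.$$

Then $\mu$ is a probability measure on arm $k$. A measure placed in an argument of a kernel means integration over that argument. For example, $K(x,D)=\int K(x,y)\,dD(y)$.

**Lemma 1.** *Suppose $E[W^2]<\infty$ and (3) holds. If $K$ is a fixed bounded measurable kernel with $K(x,x)=0$, then*

$$\int K(x,D)^2\,d\hat\mu(x)=O_p(n^{-1}),\qquad K(D,D)=O_p(n^{-1}).$$

*Proof.* Scale $K$ so that $|K|\le1$. Write $\|f\|^2=n^{-1}\sum_iW_if_i^2$, with $f_i=f(O_i)$ when $f$ is a function. Then $\|1\|=O_p(1)$ and $\|r\|=O_p(n^{-1/2})$. Split $D=\nu+\rho$, where

$$\nu=\frac1n\sum_i\xi_i,\qquad \xi_i=W_i\epsilon_{O_i}-\mu,\qquad \rho=\frac1n\sum_iW_ir_i\epsilon_{O_i}.$$

The $\xi_i$ are independent, with mean zero and total variation at most $W_i+1$. Let $m=E[(W+1)^2]$.

Given $O_1$, the variables $K(O_1,\xi_j)$, $j\ge2$, are independent and centered, while $|K(O_1,\xi_1)|=|K(O_1,\mu)|\le1$. Hence $E[K(O_1,\nu)^2\mid O_1]\le m/n$, and

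$$E\|K(\cdot,\nu)\|^2=E[W_1K(O_1,\nu)^2]\le m/n.$$

The same bound holds for $K(\nu,\cdot)$. By Cauchy–Schwarz, $|K(x,\rho)|\le\|1\|\|r\|$ for every $x$. Therefore $\|K(\cdot,D)\|=O_p(n^{-1/2})$. The first claim follows, because its left side is at most $(1+\max_i|r_i|)\|K(\cdot,D)\|^2$.

For the second claim, Cauchy–Schwarz gives

$$|K(D,D)-K(\nu,\nu)|=|K(\rho,D)+K(\nu,\rho)|\le\|r\|\big(\|K(\cdot,D)\|+\|K(\nu,\cdot)\|\big)=O_p(n^{-1}).$$

It remains to bound $K(\nu,\nu)=n^{-2}\sum_{i,j}K(\xi_i,\xi_j)$. Each diagonal term has absolute mean at most $m$. Each off-diagonal term has second moment at most $m^2$ and integrates to zero over either of its two observations. It is thus orthogonal to every off-diagonal term except itself and its transpose. Consequently $E|K(\nu,\nu)|\le(1+\sqrt2)m/n$. ∎

**Lemma 2.** *Suppose (C1) and (3) hold and $E[W^2]<\infty$. Then $E[W\varphi]=0$ and (4) holds.*

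*Proof.* For two possible observations $x$ and $y$, let

$$K(x,y)=\frac{1\{T_y>T_x\}}{Q(T_x)^2}\quad\text{if }\delta_x=1\text{ and }T_x\le t,$$

and let $K(x,y)=0$ otherwise. This kernel is bounded by $Q(t)^{-2}$ and vanishes on the diagonal. Since $F$ has no atoms, an observed failure time in arm $k$ almost surely differs from $t$, from every other $T_j$, and from every discontinuity of $Q$. So, almost surely for subjects in arm $k$,

$$K(O_i,\mu)=\int_0^t\frac{dN_i}{Q},\qquad K(\mu,O_i)=\int_0^t\frac{Q_i\,dF}{Q^2}.$$

It follows that

$$\varphi=S\,[K(\mu,\cdot)-K(\cdot,\mu)],\qquad K(\mu,\mu)=-\log S,\qquad E[W\varphi]=\int\varphi\,d\mu=0.$$

Bilinearity now gives the identity

$$K(\mu+D,\mu-D)=-\log S-\frac1S\int\varphi\,d\hat\mu-K(D,D).\tag{5}$$

We compare its left side with $-\log\hat S$. By (3) and the law of large numbers, $\hat Q(t)\to Q(t)>0$ in probability, so we may assume $\hat Q(t)>0$. Let $i$ run over the failures in arm $k$ before $t$, and put

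$$a_i=\hat W_i/n,\qquad q_i=Q(T_i)\le1,\qquad R_i=\hat\mu\{T>T_i\}\ge\hat Q(t).$$

Then $\hat Q(T_i)=R_i+a_i$, so $-\log\hat S=\sum_i\log(1+a_i/R_i)$. Also,

$$\frac1{R_i}=\frac1{q_i}-\frac{R_i-q_i}{q_i^2}+\frac{(R_i-q_i)^2}{q_i^2R_i}=K(O_i,\mu-D)+\frac{q_i^2}{R_i}K(O_i,D)^2.$$

Multiply by $a_i$ and sum. The first term becomes $K(\hat\mu,\mu-D)$, the left side of (5). Since $0\le u-\log(1+u)\le u^2$ for $u\ge0$, we obtain

$$\left|\log\frac{\hat S}{S}-\frac1S\int\varphi\,d\hat\mu\right|\le\frac{\sum_ia_i^2}{\hat Q(t)^2}+\frac{\int K(x,D)^2\,d\hat\mu(x)}{\hat Q(t)}+|K(D,D)|.\tag{6}$$

The first term on the right is $O_p(n^{-1})$ by (3) and $E[W^2]<\infty$, and the other two are $O_p(n^{-1})$ by Lemma 1. Finally,

$$\left|\int\varphi\,d\hat\mu\right|\le\left|\frac1n\sum_{j=1}^nW_j\varphi(O_j)\right|+\|r\|\|\varphi\|=O_p(n^{-1/2}),\tag{7}$$

so exponentiating gives $\hat S-S=\int\varphi\,d\hat\mu+O_p(n^{-1})$, which is (4). ∎

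This completes the proof of the theorem.

*Proof of Corollary (a).* By (3), the total variation of $\rho$ tends to zero in probability. The Glivenko–Cantelli argument for monotone functions, which applies unchanged with integrable weights, then shows that $\hat Q(v)$ and $\int_0^vQ^{-2}d\hat F$ converge in probability to their population versions, uniformly in $v\le t$. Hence $\max_i|\hat\varphi(O_i)-\varphi(O_i)|=o_p(1)$. Together with $\max_i|s_i|=o_p(1)$, this gives, uniformly in $i$,

$$|\hat W_i\hat\varphi(O_i)-W_i\varphi(O_i)|\le o_p(1)W_i,\qquad|\hat U_i-U_i|\le o_p(1)|Z_i|,$$

and $g'(\hat\gamma^TZ_i)=g'(\gamma_0^TZ_i)+o_p(1)$. Thus $\hat c$ and $\hat V_1$ are consistent, and $|\hat\psi(O_i)-\psi(O_i)|\le o_p(1)(W_i+|Z_i|)$. By (C2), the mean square of these differences tends to zero in probability. The law of large numbers for $\psi$ and $\psi^2$ finishes the proof. ∎

*Proof of Corollary (b).* By the theorem, it suffices to show that $n(\hat S-S)^2$ is uniformly integrable. Let $\lambda$ be the least eigenvalue of $V_1$ and let $\bar U=n^{-1}\sum_iU_i$. Let $G_n$ be the event on which:

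1. $\max_i|Z_i|\le n^{1/4}$ and $|\bar U|<\lambda n^{-1/4}/12$;
2. the sample means of $W$, $W|Z|^2$, $W1\{T\ge t\}$ and $g'(\gamma_0^TZ)ZZ^T$ are within $\min\{\lambda,Q(t)\}/2$ of their expectations, the last in operator norm.

The first requirement fails with probability $o(n^{-1})$, since $E|Z|^8<\infty$ and $E|\bar U|^8=O(n^{-4})$. So does the second, since $n|\bar Y-EY|^2$ is uniformly integrable for any sample mean $\bar Y$ of i.i.d. variables with finite variance.

On $G_n$ we locate $\hat\gamma$ by the usual concavity argument. Because $g'(x+s)\ge g'(x)/3$ for $|s|\le1$, the mean log-likelihood $\ell$ satisfies

$$\ell(\gamma_0+b)-\ell(\gamma_0)\le|b||\bar U|-\lambda|b|^2/12\qquad\text{for }|b|\le n^{-1/4}.$$

The right side is negative on the boundary of this ball. So the maximizer lies inside, with $|h|\le12|\bar U|/\lambda$ and $\max_i|s_i|\le1$. It follows that $1/3\le1+r_i\le3$, that $\hat Q(t)\ge Q(t)/6$, and by (2) that $\|r\|\le C|\bar U|$. Here and below $C$ denotes a constant not depending on $n$.

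Inequalities (6) and (7), with those in the proof of Lemma 1, now give $|\log(\hat S/S)|\le C(B_n^{1/2}+B_n)$ on $G_n$, where

$$B_n=\Big(\int\varphi\,d\nu\Big)^2+|\bar U|^2+\frac1{n^2}\sum_iW_i^2+\|K(\cdot,\nu)\|^2+\|K(\nu,\cdot)\|^2+|K(\nu,\nu)|.$$

Since $|\hat S-S|\le\min\{1,|\log(\hat S/S)|\}$,

$$n(\hat S-S)^2\le CnB_n+n1\{G_n^c\}.$$

The last term has mean $o(1)$, so it is enough to check that each term of $B_n$ has second moment $O(n^{-2})$. For the first three this follows from the finite fourth moments of $W$ and $Z$. For the fourth, Jensen's inequality and conditioning on $O_1$ give $E\|K(\cdot,\nu)\|^4\le E[W_1^2K(O_1,\nu)^4]=O(n^{-2})$, and the fifth is symmetric. For the sixth, the diagonal part is at most $Cn^{-2}\sum_i(W_i+1)^2$ in absolute value, and the off-diagonal part was bounded in mean square in Lemma 1. ∎
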